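# Pluralistic Curation Needs Three Candidates: Sharp Bounds on Diversity in Generative Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model retrained on its own curated outputs can lose all diversity. Falahati et al. (2026) showed that curating with several rewards prevents this when the candidate pool is infinite and the dynamics concentrate on separated basins. We determine how far this conclusion extends to finite pools and arbitrary bounded rewards. The answer is governed by an *invasion margin* $\gamma$, computed from the rewards without running the loop. For every pool size $K\ge3$, time-averaged diversity lies between $c_K\gamma^2$ and $C_K\sqrt\gamma$. The constants depend only on $K$, and both exponents are optimal. Thus the model collapses exactly when some output cannot be invaded by any other. For $K=2$ no such guarantee is possible: on a finite output space without ties, almost every initialization collapses, whatever the rewards.

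## 1 Introduction

Generative models are increasingly trained on samples produced by earlier models and selected by people or reward models. When one reward governs the selection, the model concentrates on its maximizers (Ferbach et al., 2024). Falahati et al. (2026) showed that drawing the reward at random for each selection can keep reward variance positive.

Their guarantee is proved for an infinite candidate pool. It requires disjoint near-optimal basins with little leakage between them, and it assumes that all mass outside these basins contracts in every round. In practice pools are small, rewards overlap, and the regions that will survive are not known in advance. We therefore ask: for which rewards and pool sizes does pluralistic curation preserve diversity?

The difficulty is that finite-pool retraining has no evident objective function. With an infinite pool it is Cover's (1984) ascent method for a concave function. With a finite pool it is a discrete replicator dynamic in a game that may have cyclic preferences. Each collapsed state can then be unstable while the model still spends almost all its time collapsed, moving from one such state to the next. We show that this happens with two candidates and cannot happen with three or more. Appendix A discusses earlier work.

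**Relevance to AI alignment.** Preference data are often collected as pairwise comparisons. In a self-consuming loop, our results show that this format defeats pluralism however varied the annotators are. One additional candidate changes the outcome.

Our contributions are as follows.

**(1) A diversity lower bound and an exact collapse criterion.** For $K\ge3$, we bound long-run diversity above and below by powers of the invasion margin. The bounds do not depend on the number of rewards, their scale, or the number of outputs. They require no convergence assumption.

**(2) Matching examples.** Two-reward instances attain both exponents. We also obtain exact finite-pool thresholds for plateau and quadratic rewards.

**(3) Impossibility for pairwise curation.** For $K=2$, on a finite output space without ties, almost every trajectory accumulates only $O(\log T)$ diversity in $T$ rounds. This rate is tight.

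## 2 Retraining with a Finite Candidate Pool

### 2.1 The Update

**Setup.** There are bounded measurable rewards $r_1,\dots,r_M$ with sampling probabilities $q_i>0$. In round $t$ we draw $K$ independent candidates from $p_t$ and an index $i\sim q$. The Bradley–Terry (BT) rule selects a candidate with probability proportional to $e^{r_i}$. The next model $p_{t+1}$ is the law of the selected candidate.

Selection depends on an output only through its reward vector, so we identify the two. From now on $\mathcal X\subset\mathbb R^M$ is the compact support of the reward vector under $p_0$, and $r_i(x)=x_i$. With $n=K-1$, the update is

$$
p_{t+1}=W_{p_t}\,p_t,\qquad
W_p(y)=\sum_i q_i\,\mathbb E_{x^1,\dots,x^n\sim p}\left[\frac{Ke^{y_i}}{e^{y_i}+\sum_{j=1}^n e^{x^j_i}}\right].
$$

We write $W_x$ for $W_{\delta_x}$. Thus

$$
W_x(y)=\sum_iq_i\,\varphi(y_i-x_i),\qquad \varphi(s)=\frac{Ke^s}{e^s+n}.
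$$

This is the growth factor of a rare output $y$ in a model concentrated at $x$.

**Definition 1 (Invasion margin).** Let
$$
\gamma=\min_{x\in\mathcal X}\max_{y\in\mathcal X}W_x(y)-1 .
$$

Since $W_x(x)=1$, we have $0\le\gamma<K$. The margin is zero exactly when some $x$ is *uninvadable*, meaning that $W_x(y)\le1$ for all $y$.

### 2.2 Measuring Diversity

Define

$$
\theta_i(y,x)=\tanh\frac{y_i-x_i}{2},\qquad G=\sum_iq_i\theta_i,\qquad \rho=\Big(\sum_iq_i\theta_i^2\Big)^{1/2}.
$$

Here $G(y,x)$ is the margin by which $y$ beats $x$ in a pairwise comparison. The function $\rho$ is a metric bounded by $1$, because $\tanh$ is subadditive on $[0,\infty)$.

**Definition 2 (Diversity and collapse).** Let
$$
D(p)=\iint\rho(x,x')^2\,dp(x)\,dp(x'),\qquad \langle f\rangle_T=\frac1T\sum_{t<T}f(p_t).
$$
The trajectory *collapses* if $\langle D\rangle_T\to0$.

Diversity is a truncated form of reward variance:

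$$
b\sum_iq_i\operatorname{Var}_p[r_i]\ \le\ D(p)\ \le\ \tfrac12\sum_iq_i\operatorname{Var}_p[r_i], \tag{1}
$$

where $b>0$ depends only on the range of the rewards. So collapse means that every reward variance vanishes on average over time.

## 3 Theoretical Results

The lower bound combines two facts. No output can keep growing exponentially. Yet, when $K\ge3$, one fixed distribution of outputs has nonnegative average growth rate against every collapsed model. All proofs are in Appendix B.

### 3.1 No Output Grows Forever

**Lemma 1 (Growth budget).** For every $K\ge2$ and every probability measure $\sigma$ on $\mathcal X$,
$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\int\log W_{p_t}\,d\sigma\le0 .
$$

### 3.2 One Lottery Invades Every Collapsed Model

A *maximal lottery* is a probability measure $\sigma$ with $\int G(y,z)\,d\sigma(z)\le0$ for all $y$. It is an optimal strategy in the pairwise comparison game, and it does not depend on $K$.

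**Lemma 2 (Logarithmic invasion inequality).** Let $K\ge3$ and let $\sigma$ be a maximal lottery. For every $x\in\mathcal X$,
$$
\int\log W_x(y)\,d\sigma(y)\ \ge\ \frac1{130}\int\rho(y,x)^2\,d\sigma(y).
$$

The logarithm makes this delicate, since an output with $W_x(y)$ near zero contributes a large negative term. For example, take $N$ outputs and $N$ equally likely rewards that realize the cyclic shifts of one ranking. The uniform distribution is a maximal lottery. As the reward gaps grow, the values $W_x(y)$ for $y\neq x$ tend to $Kj/N$, $j=1,\dots,N-1$. As $N$ then grows, the left side tends to $\log K-1$. In this example three candidates suffice only because $3>e$.

### 3.3 Variance Preservation Without Basins

**Theorem 3 (Long-run diversity).** For every $K\ge3$ there are constants $c_K,C_K>0$, depending only on $K$, such that for all rewards, sampling probabilities and initializations,
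$$
c_K\,\gamma^2\ \le\ \liminf_{T\to\infty}\langle D\rangle_T\ \le\ \limsup_{T\to\infty}\langle D\rangle_T\ \le\ C_K\sqrt\gamma .
$$

**Corollary 4 (Exact collapse criterion).** Let $K\ge3$. The trajectory collapses if and only if an uninvadable output exists, and there is at most one such output. If $M=2$ and there is none, then $\liminf_T\langle\operatorname{Var}[r_i]\rangle_T>0$ for both rewards.

The condition $\gamma>0$ therefore replaces basin separation, bounded leakage and outside domination, and it cannot be weakened.

### 3.4 Pairwise Curation Collapses

For finite $\mathcal X$, let $I(p)=1-\sum_xp(x)^2$. Note that $D\le I$.

**Theorem 5 (Two candidates).** Let $K=2$ and $2\le|\mathcal X|=N<\infty$. Suppose there are no ties, that is, $g_0:=\min_{x\ne y}|G(x,y)|>0$.

1. For Lebesgue-almost every $p_0$ and all sufficiently large $T$,
$$
\sum_{t<T}I(p_t)\le\frac{16(N+1)}{g_0^2}\log T .
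$$
2. If $\gamma>0$, then $\sum_{t<T}I(p_t)=\Omega(\log T)$ for every $p_0$ of full support.

Suppose, in this setting, that every output loses to some other output in a pairwise comparison. The three cyclic shifts of $(2,1,0)$, with equally likely rewards, are an example. Then $\gamma>0$ for every $K\ge2$, by inequality (B.4) below. Pairwise curation collapses from almost every initialization, while every larger pool avoids collapse from every initialization of full support.

## 4 Examples

### 4.1 Both Exponents Are Optimal

**Proposition 6 (Sharpness).** Fix $K\ge3$. There are two families of instances, each with two equally likely rewards and with $0<\gamma\to0$, such that:

1. in the first, $|\mathcal X|=4$ and $\lim_tD(p_t)=O(\gamma^2)$;
2. in the second, $|\mathcal X|=3$ and $\inf_tD(p_t)=\Omega(\sqrt\gamma)$.

### 4.2 Exact Thresholds

**Proposition 7 (Plateau and quadratic rewards).**

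1. Let $K\ge3$, $\mathcal X=\{(0,-\Delta),(-\Delta,0)\}$ with $\Delta>0$, and $(q_1,q_2)=(q,1-q)$. Collapse occurs if and only if
$$
\min\{q,1-q\}\le\frac{e^\Delta+K-1}{K(e^\Delta+1)} .
$$
2. Let $K\ge5$ and $q_1=q_2=\frac12$. On a Euclidean domain take $r_i(x)=-\|x-\mu_i\|^2$, and let the initial distribution have compact support containing the segment $[\mu_1,\mu_2]$. Collapse occurs if and only if
$$
\|\mu_1-\mu_2\|^2\le\frac{2K}{K-2}.
$$

By the first part, no amount of separation protects a preference of weight at most $1/K$. The second locates, for the exact update, the separation threshold whose existence Falahati et al. observed numerically with these rewards.

## 5 Conclusion

With at least three candidates, pluralistic curation preserves diversity precisely when every output can be invaded. The invasion margin controls how much is preserved, with optimal exponents. With two candidates, collapse is generic on finite output spaces.

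These results concern time averages under exact retraining and BT selection. We do not claim that $p_t$ converges or that every individual round is diverse. We have not optimized the dependence of the constants on $K$.

# Appendix

## A Related Work

**Self-consuming models.** The model is that of Ferbach et al. (2024), with the multiple rewards of Falahati et al. (2026). The latter treat a finite pool as an $O(\sqrt{\log K/K})$ perturbation, with constants that depend on the reward range. Zhao et al. (2025) prove finite-pool convergence for noise around a common reward, and contraction when the reference-data fraction exceeds $1-1/K$. These results give no collapse criterion for competing rewards at a fixed pool size.

**Lotteries in social choice.** Maximal lotteries are classical (Fishburn, 1984). Distributions with $W_p\le1$ are the symmetric equilibria of the multi-player alignment game of Cai and Zheng (2026). They are the BT analogue of the stable lotteries of Charikar et al. (2025). Our upper bound is a quantitative form of the convexity behind stable lotteries. Comparing a fixed candidate with the restriction of a maximal lottery to a subset is an idea of Charikar et al. (2023), who work with rankings. Lemmas B.2 and B.3 give a weighted version for BT rewards.

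**Persistence.** Proving persistence through a weighted average of invasion rates is the average Lyapunov function method (Hofbauer and Sigmund, 1998), and Lemma 1 is its standard first step. Our contribution is that suitable weights exist for every BT population with $K\ge3$ and $\gamma>0$, with uniform bounds.

**Pairwise dynamics.** For $K=2$ the update is a zero-sum discrete replicator map. Its failure to converge is known (Akin and Losert, 1984; Urbano Arellano and Wang, 2023), and the three-output spiral is classical (Zakharevich, 1978). Cheung and Piliouras (2019, 2020) compared exponential volume growth with the polynomial size of the reachable set, and showed that multiplicative weights visits nearly pure strategies. Theorem 5 uses their idea, together with an exact determinant formula, to obtain a tight almost-everywhere occupation bound. Engel and Piliouras (2023) obtain concentration near pure strategies for a stochastic continuous-time model.

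## B Proofs

### B.1 Notation

We use

$$
\kappa=1-\frac2K,\qquad P_p(y)=\int\frac{1+G(y,x)}2\,dp(x),\qquad R_z(p)=\int\rho(x,z)^2\,dp(x),
$$

and write $P_x=P_{\delta_x}$. The triangle inequality gives $D\le4R_z$ for every $z$. For $\theta=\tanh(s/2)$,

$$
\varphi(s)=\frac{1+\theta}{1-\kappa\theta},\qquad \varphi(s)+\varphi(-s)=\frac{2+2\kappa\theta^2}{1-\kappa^2\theta^2}. \tag{B.1}
$$

### B.2 Basic Estimates

**Proof of Lemma 1.** The function $\log W_p$ is $1$-Lipschitz in the sup norm. Fix $y\in\mathcal X$ and let $B$ be the ball of radius $\varepsilon$ around it. Then $p_0(B)>0$ and
$$
1\ge p_T(B)\ge p_0(B)\exp\Big(\sum_{t<T}\log W_{p_t}(y)-T\varepsilon\Big).
$$
Since $\varepsilon$ is arbitrary, the claim holds for $\sigma=\delta_y$. As $W_p\le K$, the reverse Fatou lemma gives the general case. ∎

Fix $y$, and put $w_i(x)=e^{x_i-y_i}$ and $u_i(v)=\int v^{w_i(x)}dp(x)$. The identity $1/(1+s)=\int_0^1v^s\,dv$ gives

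$$
W_p(y)=K\sum_iq_i\int_0^1u_i(v)^n\,dv,\qquad P_p(y)=\sum_iq_i\int_0^1u_i(v)\,dv. \tag{B.2}
$$

**Lemma B.1 (Comparison with point masses).** Let $K\ge3$. For all $p$ and all $x,y,z\in\mathcal X$:

(a) $W_p(y)\ge KP_p(y)^n$.

(b) $0\le\int W_x(y)\,dp(x)-W_p(y)\le K^3D(p)$.

(c) $|W_x(y)-W_z(y)|\le K\rho(x,z)$, and $W_z(y)-W_z(x)\le KP_x(y)$.

(d) With $u_i$ as above,
$$
W_p(y)+\int W_y\,dp-2=K\sum_iq_i\int_0^1\big[u_i^n-v^n-nv^{n-1}(u_i-v)\big]dv\ \ge\ \frac{R_y(p)^2}{K^7}.
$$

*Proof.* Part (a) is Jensen's inequality in (B.2).

(b) For independent copies $Z,Z'$ of a $[0,1]$-valued random variable, Taylor's theorem gives
$$
0\le\mathbb EZ^n-(\mathbb EZ)^n\le\tfrac{n(n-1)}4\,\mathbb E(Z-Z')^2 .
$$
Apply this to $Z=v^{w_i(x)}$ with $x\sim p$, and use
$$
\int_0^1(v^w-v^{w'})^2dv=\frac{2(w-w')^2}{(1+2w)(1+2w')(1+w+w')}\le\Big(\frac{w-w'}{w+w'}\Big)^2 .
$$
For $w=w_i(x)$ and $w'=w_i(x')$, the right side is $\theta_i(x,x')^2$.

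(c) The logistic function $\ell$ satisfies
$$
\ell(s)-\ell(s')=\frac{\sinh\frac{s-s'}2}{\cosh\frac{s+s'}2+\cosh\frac{s-s'}2},
$$
and $\varphi/K$ is a translate of $\ell$. Hence $|\varphi(s)-\varphi(s')|\le K\tanh(|s-s'|/2)$. The first claim follows by Cauchy–Schwarz. The second follows because $\varphi$ is increasing and $\max\{\theta,0\}\le(1+\theta)/2$.

(d) We have
$$
K\int_0^1\big[v^n+nv^{n-1}(u_i-v)\big]dv=1-n+\int\frac{Kn}{w_i+n}\,dp=2-\int\frac{Kw_i}{w_i+n}\,dp ,
$$
which gives the identity. The integrand in (d) equals
$$
(u_i-v)^2\sum_{j=0}^{n-2}(j+1)v^ju_i^{n-2-j}\ \ge\ v^{n-2}(u_i-v)^2 .
$$
Direct integration gives
$$
\int_0^1v^{n-1}\big(K^2-(K+1)^2v\big)(u_i-v)\,dv=\int\frac{(w_i-1)^2}{(w_i+n)(w_i+K)}\,dp\ \ge\ \frac1{K^2}\int\theta_i(x,y)^2dp(x).
$$
On $[0,1]$ we have $|K^2-(K+1)^2v|\le K^2$. Cauchy–Schwarz therefore gives
$$
\int_0^1v^{n-2}(u_i-v)^2dv\ge K^{-8}\Big(\int\theta_i(x,y)^2dp(x)\Big)^2 .
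$$
Average over $i$ and apply Jensen's inequality. ∎

### B.3 Lotteries

**Lemma B.2 (Antisymmetric kernels).** Let $\sigma$ be a probability measure, let $a\ge0$ be bounded and measurable, and put $A=\int a\,d\sigma$. Let $C$ be an antisymmetric measurable kernel with $|C(y,z)|\le a(y)a(z)$, and put $c(y)=\int C(y,z)\,d\sigma(z)$. Then $|c|\le Aa$ and $\int c\,d\sigma=0$. For every continuous convex $h:[-A,A]\to(-\infty,\infty]$,
$$
\int_{\{a>0\}}a\,h(c/a)\,d\sigma\le\frac12\int_{-A}^Ah(u)\,du .
$$

*Proof.* The first two claims are immediate, and they give equality for affine $h$.

Let $h(u)=(u-s)_+$ with $|s|\le A$. Put $Y=\{c>sa\}$ and $\alpha=\int_Ya\,d\sigma$. The integral of $C$ over $Y\times Y$ vanishes, so
$$
\int_Y(c-sa)\,d\sigma\le\alpha(A-\alpha)-s\alpha\le\frac{(A-s)^2}4=\frac12\int_{-A}^A(u-s)_+\,du .
$$
Nonnegative combinations of these functions, plus affine ones, give all piecewise linear convex $h$. Monotone convergence gives the general case. ∎

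For continuous $g:\mathcal X\to\mathbb R$, call $\sigma$ a *$g$-lottery* if
$$
\mu(x):=\int g\,d\sigma-g(x)-\int G(x,z)\,d\sigma(z)\ \ge0\qquad\text{for all }x .
$$
A zero-sum game with compact metric strategy spaces and continuous payoff has optimal mixed strategies (Glicksberg, 1952). Applied to the antisymmetric payoff $G(y,z)+g(y)-g(z)$, whose value is zero, this shows that $g$-lotteries exist. Since $\int\mu\,d\sigma=0$, we have $\mu=0$ on $\operatorname{supp}\sigma$. Maximal lotteries are the case $g=0$.

For $x\in\mathcal X$, define the antisymmetric kernel
$$
C_x(y,z)=G(y,x)-G(z,x)-G(y,z).
$$
If $s_1+s_2+s_3=0$, then $\sum_j\tanh s_j=-\prod_j\tanh s_j$. Hence
$$
|C_x(y,z)|\le\sum_iq_i|\theta_i(y,x)\theta_i(z,x)|\le\rho(y,x)\rho(z,x).
$$
For a $g$-lottery $\sigma$ and $y\in\operatorname{supp}\sigma$,

$$
c_x(y):=\int C_x(y,z)\,d\sigma(z)=G(y,x)+g(y)-g(x)-\mu(x). \tag{B.3}
$$

**Lemma B.3 (Small win rates are rare).** Let $\sigma$ be a $g$-lottery. Suppose $\beta\ge0$ and $g(y)-g(x)\le\beta P_x(y)$ for all $x,y$. Then for every $p$ and every convex nonincreasing $\psi:(0,\infty)\to\mathbb R$,
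$$
\int\psi(P_p)\,d\sigma\le\int_0^1\psi\Big(\frac{2u}{2+\beta}\Big)du .
$$

*Proof.* Let $C=\int C_x\,dp(x)$ and $c=\int c_x\,dp(x)$. By (B.3), $1+c\le(2+\beta)P_p$ on $\operatorname{supp}\sigma$. Apply Lemma B.2 with $a\equiv1$ and $h(s)=\psi\big((1+s)/(2+\beta)\big)$, extended to $s=-1$ by its limit. ∎

### B.4 Proof of Lemma 2

Fix $x$. Regard $m=G(y,x)$, $a=\rho(y,x)$ and $c=c_x(y)$ as random variables with $y\sim\sigma$. Put $A=\mathbb Ea<1$ and $S=\mathbb Ea^2\ge A^2$. We have $|m|\le a<1$. By (B.3) and Lemma B.2,
$$
m=c+\mu,\qquad \mathbb Ec=0,\qquad c\ge-Aa,
$$
where $\mu=\mu(x)=\mathbb Em\in[0,1]$.

**Step 1: reduction to two moments.** Let $\xi=(m+a^2)/(1+m)$. By (B.1) and Cauchy–Schwarz,

$$
W_x(y)=\sum_iq_i\frac{1+\theta_i}{1-\kappa\theta_i}\ \ge\ \frac{(1+m)^2}{\sum_iq_i(1+\theta_i)(1-\kappa\theta_i)}=\frac{1+m}{1-\kappa\xi}. \tag{B.4}
$$

This holds for all $x,y$ and all $K\ge2$. It gives $\log W_x(y)\ge\log(1+m)+\kappa\xi$. Since $\xi\ge m$, we have $\mathbb E\xi\ge0$. Since $\kappa\ge1/3$ for $K\ge3$, it suffices to prove
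$$
\mathbb E\big[\log(1+m)+\xi/3\big]\ge S/130 .
$$

**Step 2: a pointwise bound.** Suppose $a>0$, and put $b=(a+m)/(1+m)$. This lies in $(0,1)$ because $m\ge-Aa$. Let $\operatorname{kl}$ denote binary relative entropy. Two exact identities hold:
$$
\log(1+m)=a\log(1+m/a)+\operatorname{kl}(a\|b),
$$
$$
\xi=a^2+m(1-a)-(a-m)(a-b).
$$
Pinsker's inequality $\operatorname{kl}(a\|b)\ge2(a-b)^2$ gives
$$
\operatorname{kl}(a\|b)-\tfrac13(a-m)(a-b)\ge-\tfrac1{72}(a-m)^2 .
$$
Now use $(a-m)^2=a^2+2m(1-a)-2m+m^2$ and $m\ge c$ to obtain
$$
\log(1+m)+\frac\xi3\ \ge\ a\log\Big(1+\frac ca\Big)+\frac{23}{72}a^2+\frac{22}{72}m(1-a)+\frac{2m-m^2}{72}.
$$
If $a=0$, then $m=c=0$ and both sides vanish, with the first term on the right read as $0$.

**Step 3: averaging.** Lemma B.2 with $h(u)=-\log(1+u)$ gives
$$
\mathbb E\,a\log(1+c/a)\ge-\sum_{j\ge1}\frac{A^{2j+1}}{2j(2j+1)}\ge-(1-\log2)A^3 .
$$
With $h(u)=u^2$ and $a\le1$, it gives $\mathbb Ec^2\le A^3/3$. Hence
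$$
\mathbb E(2m-m^2)=2\mu-\mu^2-\mathbb Ec^2\ge-A^3/3 .
$$
Finally, $m\ge-Aa$ gives
$$
\mathbb E\,m(1-a)\ge AS-A^2\ge A^3-S .
$$
Combining these bounds,
$$
\mathbb E\big[\log(1+m)+\xi/3\big]\ge\frac S{72}-\Big(1-\log2-\frac{65}{216}\Big)A^3 .
$$
The coefficient in parentheses lies in $(0,0.006)$. Since $A^3\le S$ and $1/72-0.006>1/130$, the lemma follows. ∎

### B.5 Proof of Theorem 3

**Lower bound.** Assume $\gamma>0$. Let $\sigma$ be a maximal lottery, and put
$$
S(x)=\int\rho(y,x)^2d\sigma(y),\qquad S(p)=\int S(x)\,dp(x).
$$
Let $z$ minimize $S(x)$, and write $R=R_z$. Then $\rho(x,z)^2\le2S(x)+2S(z)\le4S(x)$, so $R(p)\le4S(p)$.

*Step 1: low diversity keeps the model near $z$.* By Lemma B.1(b) and Jensen's inequality,
$$
\log\big(W_p+K^3D(p)\big)\ge\int\log W_x\,dp(x).
$$
Lemma 2 and Lemma B.1(a) then give
$$
\int\log W_p\,d\sigma\ge\frac{S(p)}{130}-L(p),\qquad L(p):=\int\log\Big(1+\frac{K^2D(p)}{P_p^{\,n}}\Big)d\sigma .
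$$
We claim that $L(p)\le S(p)/260+B_KD(p)$ for a constant $B_K$ depending only on $K$.

Suppose first that $S(p)\le1/4$. For $y\in\operatorname{supp}\sigma$, (B.3) gives $G(y,x)\ge c_x(y)\ge-\sqrt{S(x)}$. Thus $P_p(y)\ge(1-\sqrt{S(p)})/2\ge1/4$, and $L(p)\le4^nK^2D(p)$.

Suppose instead that $S(p)>1/4$. For $\varepsilon\ge0$, the function $u\mapsto\log(1+\varepsilon u^{-n})$ is nonincreasing. It is also convex, being a convex nondecreasing function of $-\log u$. Lemma B.3 with $\beta=0$ gives $L(p)\le\omega(D(p))$, where
$$
\omega(s)=\int_0^1\log(1+K^2su^{-n})\,du .
$$
The function $\omega$ is continuous on $[0,1]$, vanishes at $0$, and depends only on $K$. So $\omega(s)\le1/1040+B_Ks$ for a suitable $B_K\ge4^nK^2$. Since $1/1040<S(p)/260$, the claim follows.

Lemma 1 now yields

$$
\langle R\rangle_T\le4\langle S\rangle_T\le1040\,B_K\langle D\rangle_T+o(1). \tag{B.5}
$$

*Step 2: the model cannot stay near $z$.* Let $\nu$ be a $g$-lottery for $g=4W_z/\gamma$. Since $|G|\le1$, every $y\in\operatorname{supp}\nu$ satisfies $g(y)\ge\int g\,d\nu-1\ge\max g-2$. As $\max W_z\ge1+\gamma$, this gives $W_z(y)\ge1+\gamma/2$. By Lemma B.1(b,c), writing $R=R(p)\le1$,

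$$
W_p(y)\ge W_z(y)-K\sqrt R-4K^3R\ge1+\frac\gamma2-5K^3\sqrt R\qquad(y\in\operatorname{supp}\nu). \tag{B.6}
$$

By Lemma B.1(c), Lemma B.3 applies to $\nu$ with $\beta=4K/\gamma$. Taking $\psi=-\log$ and using Lemma B.1(a), we get, for every $p$,

$$
\int\log W_p\,d\nu\ge-n\big(1+\log(1+2K/\gamma)\big)\ge-\frac{3K^2}\gamma . \tag{B.7}
$$

These two bounds imply
$$
\int\log W_p\,d\nu\ge\log(1+\gamma/2)-10K^3\sqrt R-\frac{400K^8R}\gamma .
$$
Indeed, if $5K^3\sqrt R\le1/2$, use (B.6) and $\log(1-s)\ge-2s$ on $[0,1/2]$. Otherwise $100K^6R>1$, and we use (B.7) and $\log(1+\gamma/2)\le K^2/\gamma$.

Next, $\log(1+\gamma/2)\ge\gamma/(2K)$ and $10K^3\sqrt R\le\gamma/(4K)+100K^7R/\gamma$. Therefore
$$
\int\log W_p\,d\nu\ge\frac\gamma{4K}-\frac{500K^8}\gamma R(p).
$$
Lemma 1 gives $\liminf_T\langle R\rangle_T\ge\gamma^2/(2000K^9)$. Together with (B.5), this proves the lower bound.

**Upper bound.** Since $D\le1$, we may assume $\gamma\le1/2$. Now choose $z$ with $\max_yW_z(y)=1+\gamma$. Lemma B.1(d) gives $W_p(z)\ge1-\gamma+R_z(p)^2/K^7$, so
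$$
\log W_p(z)\ge-2\gamma+\frac{R_z(p)^2}{2K^7}.
$$
By Lemma 1,

$$
\limsup_T\langle R_z^2\rangle_T\le4K^7\gamma. \tag{B.8}
$$

Since $D\le4R_z$, Cauchy–Schwarz gives the bound with $C_K=8K^{7/2}$. ∎

### B.6 Proof of Corollary 4

The criterion follows from Theorem 3. If $z$ and $z'$ are both uninvadable, then (B.8) and $\rho(z,z')^2\le2R_z(p)+2R_{z'}(p)$ force $z=z'$.

Let $M=2$ and $V_i(p)=\operatorname{Var}_p[r_i]$. Write $W_p(y)=q_1H^1_p(y_1)+q_2H^2_p(y_2)$. Each $H^i_p$ has $p$-mean $1$. On a bounded interval containing the rewards, its derivative lies between constants $0<b_1\le b_2$ that do not depend on $p$. Hence, evaluating the right side at $p=p_t$,
$$
\mathbb E_{p_{t+1}}r_2-\mathbb E_{p_t}r_2=\sum_iq_i\operatorname{Cov}_p(r_2,H_p^i)\ge q_2b_1V_2-q_1b_2\sqrt{V_1V_2}.
$$
The left side telescopes. By the AM–GM inequality, $\langle V_2\rangle_T\le C\langle V_1\rangle_T+O(1/T)$ for some constant $C$. The same holds with the indices exchanged. By (1) and Theorem 3, both lower limits are positive when $\gamma>0$. ∎

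### B.7 Proof of Theorem 5

For $K=2$ we have $W_p=1+Gp$, where $G$ is viewed as an antisymmetric matrix. The update is the quadratic map $\Phi(p)_x=p(x)\big(1+(Gp)_x\big)$. On the simplex, $w_0\le W_p\le2$ with $w_0=1-\max|G|>0$.

**Part 1.** At an interior point, the Jacobian of $\Phi$ on $\mathbb R^N$ is $\Phi'(p)=\operatorname{diag}(W_p)+\operatorname{diag}(p)\,G$. Thus
$$
\det\Phi'(p)=J(p)\prod_xW_p(x),\qquad J(p)=\det(\mathrm{Id}+B),
$$
where
$$
B_{xy}=G(x,y)\sqrt{\frac{p(x)p(y)}{W_p(x)W_p(y)}} .
$$
The matrix $B$ is antisymmetric, so its nonzero eigenvalues come in pairs $\pm\mathrm i s_j$. Hence

$$
J(p)=\prod_j(1+s_j^2)\ge1+\tfrac12\sum_{x,y}B_{xy}^2\ge1+\frac{g_0^2}8I(p). \tag{B.9}
$$

In particular, $\Phi'$ is invertible. Since $\Phi$ is quadratic,
$$
\Phi(p)-\Phi(p')=\Phi'\Big(\frac{p+p'}2\Big)(p-p'),
$$
so $\Phi$ is injective on the open simplex. It preserves the coordinate sum on all of $\mathbb R^N$. Its Jacobian determinant along the simplex is therefore also $\det\Phi'(p)$.

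Fix $x_0$, and let $\lambda$ be Lebesgue measure in the coordinates $\big(\log(p(x)/p(x_0))\big)_{x\ne x_0}$. Its density on the simplex is proportional to $1/\prod_xp(x)$. So the Jacobian of $\Phi$ with respect to $\lambda$ is exactly $J$.

Let $U=\{p:\min_xp(x)\ge\varepsilon\}$ and $J_T(p_0)=\prod_{t<T}J(p_t)$. Every point of $\Phi^T(U)$ has all its entries at least $\varepsilon w_0^T$. A change of variables gives
$$
\int_UJ_T\,d\lambda=\lambda(\Phi^T(U))\le\Big(2\log\frac1{\varepsilon w_0^T}\Big)^{N-1}=O(T^{N-1}).
$$
Thus $\sum_TT^{-N-1}J_T$ is integrable on $U$. For almost every $p_0\in U$, it follows that $J_T\le T^{N+1}$ for all large $T$. By (B.9), $\log J\ge g_0^2I/16$. Take logarithms, and let $\varepsilon\to0$ along a sequence.

**Part 2.** Let $\delta=\gamma/4<1/4$, and call round $t$ *concentrated* if $I(p_t)<\delta$. In such a round some output $x$ has mass greater than $1-\delta$. This output is the same in consecutive concentrated rounds, since masses at most double in one step.

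Choose $y$ with $G(y,x)\ge\gamma$. Throughout a run of concentrated rounds, $W_{p_t}(y)\ge1+\gamma-2\delta=1+\gamma/2$. If the run starts at time $s$, the mass of $y$ at that time is at least $w_0^s\min p_0$. So the run has length $O(s+1)$.

Hence, for a constant $C$, every interval $[s,Cs]$ with $s\ge1$ contains a round with $I(p_t)\ge\delta$. There are $\Omega(\log T)$ disjoint such intervals in $[1,T)$. ∎

### B.8 Proof of Proposition 6

Let $h\downarrow0$, let $x^\pm=\pm(h,-h)$, and let $\pi$ be uniform on $\{x^+,x^-\}$. Both families, and their initializations, are invariant under exchanging the two coordinates. The update preserves this symmetry. By (B.1), $\varphi(s)+\varphi(-s)>2$ for $s\ne0$.

**First family.** Choose $d_1,d_2$ with $\varphi(d_1)=3/2$ and $\varphi(d_2)=1/2$. Add the outputs
$$
y^+=(d_1-h^{3/2},\,d_2-h^{3/2}),\qquad y^-=(d_2-h^{3/2},\,d_1-h^{3/2}).
$$
Since $\varphi'=\varphi(1-\varphi/K)$, we have $\varphi'(d_1)-\varphi'(d_2)=\kappa$. With $b=(\varphi'(d_1)+\varphi'(d_2))/2>0$,
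$$
W_{x^\mp}(y^+)=1\pm\frac{\kappa h}2-bh^{3/2}+O(h^2).
$$
Also $W_{x^+}(x^-)=1+O(h^2)$, and $W_{y^+}(x^+)\to\frac12(\varphi(-d_1)+\varphi(-d_2))>1$. By symmetry, $\gamma\sim\kappa h/2$.

Lemma B.1(b) gives $W_\pi(y^\pm)\le1-bh^{3/2}+O(h^2)<1$ for small $h$. Start with sufficiently small equal positive masses on $y^\pm$. By continuity these masses decay geometrically, so $p_t\to\pi$. Therefore $D(p_t)\to\frac12\tanh^2h=O(\gamma^2)$.

**Second family.** Add instead the output $z=(s,s)$, where $s\in(-h,h)$ is chosen so that $W_\pi(z)=1$. Expanding gives $W_\pi(z)=1+ns/K+O(h^2)$, so $s=O(h^2)$.

Apply Lemma B.1(d) with $p=\pi$ and $y=z$. Here
$$
u_i(v)=\tfrac12\big(v^{e^{h-s}}+v^{e^{-h-s}}\big).
$$
For $0<v<1$, the function $r\mapsto v^{e^r}$ is a translate of $\exp(-e^r)$, whose first two derivatives are bounded. So $u_i(v)-v=O(h^2)$ uniformly in $v$. The lemma gives $0<W_z(x^\pm)-1=O(h^4)$. Since also $W_{x^\pm}(x^\mp)>1$, we obtain $0<\gamma=O(h^4)$.

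By (B.2), $W_p(z)$ is convex along the segment from $\pi$ to $\delta_z$. It equals $1$ at both ends, so the mass of $z$ never increases. From the uniform initialization, $p_t(x^\pm)\ge1/3$ for all $t$. Thus $D(p_t)\ge\frac29\tanh^2h=\Omega(\sqrt\gamma)$. ∎

### B.9 Proof of Proposition 7

**Part 1.** The second output is uninvadable exactly when $q\varphi(\Delta)+(1-q)\varphi(-\Delta)\le1$. Using $\varphi(s)-1=n(e^s-1)/(e^s+n)$, this becomes
$$
q(1+ne^\Delta)\le(1-q)(e^\Delta+n),
$$
which is the stated bound on $q$. The first output is symmetric. Apply Corollary 4.

**Part 2.** Projection onto $[\mu_1,\mu_2]$ does not decrease either reward. Also, $W_x(y)$ increases with the rewards of $y$ and decreases with those of $x$. So $\gamma$ can be computed on the segment. By uniqueness and symmetry, only the midpoint can be uninvadable.

Let $d=\|\mu_1-\mu_2\|$. The point at signed distance $s$ from the midpoint has relative rewards $-s^2\pm ds$. Its growth factor is at most $1$ exactly when
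$$
(K-2)\cosh(ds)\le(K-1)e^{s^2}-e^{-s^2}.
$$
The two sides agree at $s=0$. Comparing the coefficients of $s^2$ shows that $d^2\le2K/(K-2)$ is necessary.

Conversely, this condition and $K\ge5$ give $d^2\le10/3<\sqrt{12}$. For $j\ge2$ we have $(2j)!/j!\ge12^{j/2}$. The coefficient of $s^{2j}$ is therefore at most $(K-2)/j!$ on the left and at least $(K-2)/j!$ on the right. So the inequality holds for all $s$, and the midpoint is uninvadable. ∎
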